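# Near-optimal lower bounds for testing low-degree phase states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be the dimension of the space of $m$-variate polynomial functions of degree at most $d$ over a prime field $\mathbb F_q$. Degree-$d$ phase states can be tested with $O(D\log q)$ copies. Alrabiah, Arunachalam, Grewal, and Wright proved that $\Omega\big(\binom{\lfloor m/2\rfloor}{\lfloor (d-1)/2\rfloor}\big)$ copies are necessary, a bound that never exceeds $\sqrt D$. We raise the lower bound to $D/\mathrm{poly}(m)$ for every prime $q\le\mathrm{poly}(m)$ and every degree for which $D\log q$ is at most a small constant times $q^m$. For the parameters used in PCPs we obtain $\Omega(D/m)$. We show that the complexity is $\Theta(D/m)$ for fixed degree $d\ge3$, and for linear degree (below the middle degree) over a fixed field. The main step is to prove that the dual $q$-ary Reed–Muller code corrects nearly as many random errors as its redundancy allows.

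## 1 Introduction

A classical low-degree test reads far fewer values than it takes to specify a polynomial. We ask how much of this saving survives when the polynomial is stored in a quantum state. Let $q$ be prime, $n=q^m$, and $\omega=\exp(2\pi i/q)$. The *phase state* of a function $f:\mathbb F_q^m\to\mathbb F_q$ is
$$|\psi_f\rangle=n^{-1/2}\sum_{x\in\mathbb F_q^m}\omega^{f(x)}|x\rangle .$$
It is a *degree-$d$ phase state* if $f$ lies in the Reed–Muller code $\mathrm{RM}_q[m,d]$. We write $D(m,d)$, or just $D$, for the dimension of this code.

An *$\varepsilon$-tester* accepts each degree-$d$ phase state with probability at least $2/3$. It accepts with probability at most $1/3$ any state whose squared overlap with all of them is at most $1-\varepsilon$. Let $\mathsf T_\varepsilon$ be the least number of copies used by such a tester.

There are at most $q^D$ degree-$d$ phase states, so a general theorem of Harrow, Lin, and Montanaro [HLM17] gives $\mathsf T_\varepsilon=O(D\log q/\varepsilon^2)$. Alrabiah, Arunachalam, Grewal, and Wright [AAGW26] proved that, for $\varepsilon<1-\pi/4$,
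$$\mathsf T_\varepsilon=\Omega\left(\binom{\lfloor m/2\rfloor}{\lfloor (d-1)/2\rfloor}\right).$$
They also proved an $\Omega(m)$ bound for $d=2$, and conjectured that the right order in fixed degree is $m^{d-1}$. This is the cost of *learning* the state, by [ABDY23] over $\mathbb F_2$ and by Zhou and Leditzky [ZL26] over any fixed prime field.

Since $\binom{\lfloor m/2\rfloor}{j}^2\le\binom m{2j}$, the displayed binomial coefficient is at most $\sqrt D$. The following question therefore remained open.

> *Can the algebraic structure of low-degree phase states save a power of $D$ over the generic tester?*

**Reed–Muller codes and random errors.** The lower bound of [AAGW26] is a reduction to correcting random errors in the dual code. Their decoding theorem extends one of Abbe, Shpilka, and Wigderson [ASW15]; see also [SSV17, SS20]. This method halves the degree, and it certifies at most $\min\{D(m,\lfloor (d-1)/2\rfloor),\sqrt n\}$ errors in the form used in [AAGW26]. The conversion from erasures to errors in [HSS21] squares the noise rate, so it reaches at most about $D^2/n$ errors for binary codes. The capacity theorems of [RP24, AS23, Pfi26] are sharp at constant rate over a fixed alphabet. In our problem $D/n$ is usually exponentially small, and the alphabet may grow.

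### 1.1 Our results

Our main theorem shows that the generic tester is optimal up to a factor polynomial in $m$. The exponent of this polynomial does not depend on the degree.

**Theorem 1.1 (Near-optimal bound in every degree).** *Fix $\varepsilon\in(0,1)$ and $K\ge1$. There is $C=C(K)$ such that, for all large $m$, all primes $q\le m^K$, and all $d$ with $D\ln q\le(1-\varepsilon)n/8$,*
$$\mathsf T_\varepsilon\ge D/m^{C}.$$

The condition on $D\ln q$ is used only to ensure that a random phase state is far from the property. When the code is sparser we can say more.

**Theorem 1.2 (Additive loss in the degree).** *Fix $\varepsilon,\gamma\in(0,1)$ and let $h=20\lceil16/\gamma\rceil+1$. For all large $m$, all primes $q\le2^m$, and all $d$ with $D\le n^{1-\gamma}$,*
$$\mathsf T_\varepsilon\ge \frac{D(m,d-h)}{100hm}.$$
*In particular, $\mathsf T_\varepsilon=\Omega(D/m)$ if $d=\Omega(m)$.*

The PCP parameters that motivate [AAGW26] satisfy $m\le d<q\le m^K$. In this range $D=\binom{m+d}{d}\le(6q/m)^m\le n^{1-1/(2K)}$, so testing takes $\Omega\big(\binom{m+d}{d}/m\big)$ copies.

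In two regimes we determine the complexity up to a constant factor.

**Theorem 1.3 (Tight bounds).** *For $0<\varepsilon\le1/2$ and large $m$, we have $\mathsf T_\varepsilon=\Theta(D/m+1/\varepsilon)$ in each of the following cases.*

1. *The degree $d\ge3$ is fixed and $q\le2^{c_0m}$, where $c_0>0$ is absolute. Here $D/m=\Theta(m^{d-1})$, and the constants depend only on $d$.*
2. *The prime $q$ and a number $\delta>0$ are fixed, and $\delta m\le d\le(\frac12-\delta)(q-1)m$.*

Part 1 confirms the dependence on $m$ conjectured in [AAGW26], uniformly in the field. The dependence on $\varepsilon$ is additive, whereas they had suggested a factor $1/\varepsilon^2$.

### 1.2 Technical overview

Let $\mathbf e_t$ be a sum of $t$ independent uniformly random unit vectors $\delta_x$, with $x\in\mathbb F_q^m$. Its *degree-$d$ syndrome* lists the sums $\sum_x\mathbf e_t(x)f(x)$ for $f\in\mathrm{RM}_q[m,d]$. Let $\mathrm{err}(m,d,t)$ be the least failure probability of recovering $\mathbf e_t\bmod q$ from this syndrome. We use the reduction of [AAGW26] together with the following theorem.

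**Theorem 1.4 (Correcting random errors).** *The following hold for all large $m$.*

(a) *Fix $\gamma$, and let $h$ be as in Theorem 1.2. If $q\le2^m$, $D\le n^{1-\gamma}$, and $t\le D(m,d-h)/(100hm)$, then $\mathrm{err}(m,d,t)\le1/n$.*

(b) *Fix $K$. There is $C=C(K)$ such that, if $q\le m^K$ and $t\le D/m^{C}$, then $\mathrm{err}(m,d,t)\le1/n$.*

(c) *Let $r=\lfloor m/60\rfloor$. If $d\ge3$, $q\le2^{c_0m}$, and $t\le D(r,d)/(4r)$, then $\mathrm{err}(m,d,t)\le q^{-r}$.*

By Fact 2.1 below, parts (a) and (b) also show that degree-$d$ phase states form a $(\sqrt{2/n}+t^2/n)$-approximate state $t$-design.

Like [RP24, AS23, Pfi26], we boost a weak estimate of a single symbol. Our starting estimate is very weak. A counting argument shows that the syndrome is not uniform, and so some function of it notices one added error with advantage $n^{-O(1)}$. The task is to remove the contribution of all the other errors to this function.

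For (a) and (b), write points as $(y,z)\in\mathbb F_q^{m-1}\times\mathbb F_q$. For a suitable large subcode, the decoder can simulate moving each error from $(y,z)$ to $(y,R(y)z)$, where $R$ is any polynomial of small degree. Errors with $R(y)=0$ then become invisible. We take a *signed* average over $R$. On almost all small sets, this average behaves as if $R$ vanished everywhere except at the target. It therefore cancels the low-order dependence on the other errors, while fresh noise suppresses the high-order dependence.

For (c), we apply a weak estimator in $r$ variables to all linear images of the error. We then compare the large Fourier coefficients obtained from two errors with the same syndrome. An extremal choice of coefficient forces the two errors to coincide.

### 1.3 Future directions

We conjecture that $\mathsf T_{1/2}=\Theta(D/m)$ whenever $d\ge3$ and $D\le n^{1-\gamma}$. Our bounds leave a gap of at most $\mathrm{poly}(m)$ when $1\ll d\ll m$. They leave a gap of $O(m\log q)$ when $d=\Omega(m)$ and $q$ grows. Our decoders are also inefficient, and finding efficient ones is open.

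## 2 Preliminaries

Logarithms are in base 2 unless marked otherwise, $\mathrm{TV}$ is total variation distance, and $D(m,d)=0$ for $d<0$. We assume throughout that $m$ is large in terms of the fixed parameters.

An *error* is a function $e:\mathbb F_q^m\to\mathbb Z_{\ge0}$, and its *weight* is $\sum_xe(x)$. For a linear space $V$ of functions $\mathbb F_q^m\to\mathbb F_q$, the syndrome $s_V(e)\in V^*$ is the functional $f\mapsto\sum_xe(x)f(x)$. We write $s_d$ when $V=\mathrm{RM}_q[m,d]$. A decoder can add errors of its own, so $\mathrm{err}(m,d,t)$ is nondecreasing in $t$.

Let $\tilde{\mathbf e}_t$ have independent Poisson entries of mean $t/n$. For an integer $t\ge1$, it has weight exactly $t$ with probability at least $1/(3\sqrt t)$, and conditioned on this it is distributed as $\mathbf e_t$. Hence for every set $A$ of errors,
$$\Pr[\mathbf e_t\in A]\le3\sqrt t\,\Pr[\tilde{\mathbf e}_t\in A].\tag{1}$$

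**Fact 2.1 ([AAGW26]).** *Let $\rho_d^t$, $\rho_{\rm all}^t$, and $\rho_{\rm Haar}^t$ be the averages of $t$ copies of a random degree-$d$ phase state, a random phase state, and a Haar-random state.*

(i) *The trace distance between $\rho_d^t$ and $\rho_{\rm all}^t$ is at most $\sqrt{2\,\mathrm{err}(m,d,t)}$. The trace distance between $\rho_{\rm all}^t$ and $\rho_{\rm Haar}^t$ is at most $t^2/n$.*

(ii) *Some measurement on $|\psi_f\rangle^{\otimes t}$ identifies each $f\in V$ with probability $\big(\sum_s\sqrt{\Pr[s_V(\mathbf e_t)=s]/|V|}\big)^2$. This is at least $(1-\Delta)^2$ if $s_V(\mathbf e_t)$ is within distance $\Delta$ of uniform.*

For $A\subseteq\mathbb F_q^m$, let $\mathrm{rk}_j(A)$ be the rank of the evaluation functionals at the points of $A$, acting on polynomials of degree at most $j$. We call $A$ *independent in degree $j$* if $\mathrm{rk}_j(A)=|A|$.

**Fact 2.2.**

(i) *If $j\ge1$, $r\le m$, and $\mathrm{rk}_j(A)\le D(r,j)$, then $|A|\le q^r$.*

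(ii) *A nonzero word of $\mathrm{RM}_q[m,d]$ has relative weight at least $q^{-\lceil d/(q-1)\rceil}$.*

(iii) *Every set of at most $q^i$ points is independent in degree $(q-1)i$.*

Part (i) is derived in [AAGW26, Section 5] from the generalized Hamming weights computed by Heijnen and Pellikaan [HP98]. Parts (ii) and (iii) follow from the minimum distance formula [KLP68], applied to the code and to its dual.

**Lemma 2.3.** *For $d\ge1$, we have $D(m,d)\le(1+m/d)D(m,d-1)$. Consequently $D(m,d)\le\exp(2hm/d)\,D(m,d-h)$ whenever $d\ge2h$.*

*Proof.* Consider triples $(\alpha,i,l)$, where $x^\alpha$ is a reduced monomial of degree exactly $d$ and $1\le l\le\alpha_i$. There are $d\,(D(m,d)-D(m,d-1))$ of them. The map $(\alpha,i,l)\mapsto(x^\alpha/x_i^l,\,i)$ is injective, and it takes at most $mD(m,d-1)$ values. ∎

The next lemma supplies our weak estimators.

**Lemma 2.4 (A weak signal).** *Let $\mathbf s\in V^*$ be random, at distance at least $\Delta$ from uniform. For each $j\in\mathbb F_q^\times$ there are a point $x$ and a function $f_0:V^*\to\{0,1\}$ such that*
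$$\big|\mathbb E f_0(\mathbf s+j\,s_V(\delta_x))-\mathbb E f_0(\mathbf s)\big|\ge\Delta/(qn).$$

*Proof.* A uniformly random shift of $\mathbf s$ is uniform. By convexity, some $\sigma$ has $\mathrm{TV}(\mathbf s,\mathbf s+\sigma)\ge\Delta$. The vectors $j\,s_V(\delta_x)$ span $V^*$, so $\sigma$ is a sum of at most $qn$ of them. By the triangle inequality, one of these shifts moves the law of $\mathbf s$ by at least $\Delta/(qn)$. Let $f_0$ be the indicator of a set attaining this distance. ∎

## 3 Testing lower bounds

We first deduce our lower bounds from Theorem 1.4. We then reduce parts (a) and (b) of that theorem to an amplification statement, whose proof is deferred to Section 5.

### 3.1 From decoding to testing

**Lemma 3.1.** *Suppose that $D\ln q\le(1-\varepsilon)n/8$, $(1-\varepsilon)n\ge40$, and $\mathrm{err}(m,d,t)\le1/100$. Then $\mathsf T_\varepsilon>t$.*

*Proof.* For fixed $f$ and a uniformly random function $g$, the overlap $\langle\psi_f|\psi_g\rangle$ is an average of $n$ independent mean-zero complex numbers of modulus one. Hoeffding's inequality, applied to its real and imaginary parts, gives
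$$\Pr\big[|\langle\psi_f|\psi_g\rangle|^2\ge1-\varepsilon\big]\le4\exp(-(1-\varepsilon)n/4).$$
By a union bound over $q^D$ polynomials, $|\psi_g\rangle$ is $\varepsilon$-far from the property except with probability $4\exp(-5)<0.03$. A tester using $t$ copies would thus distinguish $\rho_d^t$ from $\rho_{\rm all}^t$ with advantage more than $0.3$. Fact 2.1(i) bounds this advantage by $\sqrt{0.02}<0.15$. ∎

*Proof of Theorems 1.1 and 1.2.* Combine Lemma 3.1 with parts (b) and (a) of Theorem 1.4, respectively. The last claim of Theorem 1.2 follows from Lemma 2.3. ∎

*Proof of the lower bounds in Theorem 1.3.* In case 1, Theorem 1.4(c) and $D(r,d)\ge\binom rd$ give $\mathsf T_{1/2}=\Omega(m^{d-1})$. In case 2, Hoeffding's inequality for the degree of a random monomial gives $D/n\le\exp(-2\delta^2m)$. Theorem 1.2 then gives $\mathsf T_{1/2}=\Omega(D/m)$. In both cases $\mathsf T_\varepsilon\ge\mathsf T_{1/2}$.

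Some state is $1/2$-far from the property, so by continuity some state has maximum squared overlap exactly $1-\varepsilon$ with it. For $t$ copies, the trace distance between this state and its nearest phase state is at most $\sqrt{t\varepsilon}$. Hence $\mathsf T_\varepsilon\ge1/(9\varepsilon)$. ∎

### 3.2 Amplifying a nonuniform syndrome

Write points as $(y,z)\in\mathbb F_q^{m-1}\times\mathbb F_q$. Let $\mu=qt/n$ be the expected number of errors on a line.

**Definition 3.2.** An integer $a$ is *admissible for $t$* if $\mu\le1/4$ and one of the following holds.

- **(A1)** $a=10\lceil8/\beta\rceil$ for some $\beta\ge16/\sqrt m$ such that $\mu\le n^{-\beta}$.
- **(A2)** $a=q\lceil5\log_qm\rceil$.

**Theorem 3.3 (Amplification).** *Let $q\le2^m$ and $t\ge1$, and let $a$ be admissible for $t$. Let $V$ be a linear space of functions such that, for all $v\in V$ and all polynomials $R$ of degree at most $2a$,*
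$$v(y,0)=0\qquad\text{and}\qquad v(y,R(y)z)\in\mathrm{RM}_q[m,d].$$
*If $s_V(\tilde{\mathbf e}_{16t})$ is at distance at least $n^{-2}$ from uniform, then $\mathrm{err}(m,d,t)\le1/n$.*

**Corollary 3.4.** *Let $q\le2^m$, let $a$ be admissible for $t\ge1$, and put $h=2a+1$. If $t\le D(m,d-h)/(100hm)$, then $\mathrm{err}(m,d,t)\le1/n$.*

*Proof.* Let $V$ be spanned by the reduced monomials $z^iy^\alpha$ with $1\le i\le q-1$ and $hi+|\alpha|\le d$. It satisfies both conditions on $V$ in Theorem 3.3. Grouping the terms below by $i=1+\lfloor l/h\rfloor$ gives
$$D(m,d-h)=\sum_{l=0}^{q-1}D(m-1,d-h-l)\le h\sum_{i=1}^{q-1}D(m-1,d-hi)=h\dim V.$$
Thus $\dim V\ge100mt$. With probability at least $1/2$, the error $\tilde{\mathbf e}_{16t}$ has weight at most $32t$. There are at most $(n+1)^{32t}\le q^{64mt}\le|V|/4$ such errors. Its syndrome is therefore at distance at least $1/4$ from uniform. ∎

*Proof of Theorem 1.4(a) and (b).* We may assume $t\ge1$. For (a), we have $\mu\le qn^{-\gamma}\le n^{-\gamma/2}$. Apply Corollary 3.4 using (A1) with $\beta=\gamma/2$.

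For (b), suppose first that $D\le\sqrt n$. Then (a) applies with an absolute constant $h$. By Lemma 2.3, either $D\le(1+m)^h$ or $D(m,d-h)\ge D/(1+m)^h$. This proves the claim for large $C$.

Now suppose that $D>\sqrt n$. We use
$$D\le\binom{m+d}{d}\le\min\big\{(3+3m/d)^d,\ (3+3d/m)^m\big\}.$$
The first bound and $D\ge2^{m/2}$ give $d=\Omega(m)$. The second then gives $d=\Omega(mD^{1/m})$. Take $C\ge K+1$, so that $\mu\le D/(mn)\le1/4$. There are two cases.

- If $D\le2^{-m/2}n$, use (A1) with $\beta=1/(2\log q)$. Then $h=O(\log q)$ and $d=\Omega(m\sqrt q)$.
- If $D>2^{-m/2}n$, use (A2). Then $h=O(q\log m)$ and $d=\Omega(mq)$.

In both cases $d\ge2h$, $hm/d=O(\log m)$, and $h\le m^{K+1}$. Lemma 2.3 gives $D(m,d-h)/(100hm)\ge D/m^C$ for a suitable $C=C(K)$, and Corollary 3.4 applies. ∎

## 4 Learning low-degree phase states

In this section we prove the upper bounds in Theorem 1.3. A learner that succeeds with probability $0.9$ yields a tester. Run the learner to obtain a hypothesis $f$, and accept if $\lceil2/\varepsilon\rceil$ fresh copies all pass the projection onto $|\psi_f\rangle$. A far state passes with probability at most $\exp(-2)$.

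Let $V=\{f\in\mathrm{RM}_q[m,d]:f(0)=0\}$, which indexes the states up to global phase. By Fact 2.1(ii), it suffices to show that $s_V(\mathbf e_t)$ is $o(1)$-close to uniform for some $t=O(D/m)$.

### 4.1 Fixed degree

We follow the coordinate-by-coordinate argument of [ZL26], adding Weil's bound to make it uniform in $q$. Write $V=\bigoplus_iV_i$, where $V_i$ is spanned by the reduced monomials whose last variable is $x_i$. Then $\dim V_i\le D(m,d-1)$. For nonzero $f\in V_i$, set
$$\lambda(f)=\mathbb E_{x_1,\dots,x_{i-1}}\big|\mathbb E_{x_i}\omega^{f(x)}\big|^2 .$$

We claim that $\lambda(f)\le q^{-c_d}$ for some $c_d>0$. Suppose that $q\ge4d^4$. By the Schwartz–Zippel lemma, $f$ restricts to a constant function of $x_i$ with probability at most $d/q$. Otherwise, Weil's bound says that the inner average has modulus at most $d/\sqrt q$. So $\lambda(f)\le2d^2/q\le q^{-1/2}$. For each of the finitely many smaller primes, the restriction is nonconstant with probability at least $q^{-d}$, by Fact 2.2(ii). The modulus is then bounded away from 1, which proves the claim.

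Condition on the first $i-1$ coordinates of all $t$ error points. These determine the syndromes for $V_1,\dots,V_{i-1}$. By Parseval's identity, the expected $\chi^2$-distance of the $V_i$-syndrome from uniform is $\sum_{f\in V_i\setminus\{0\}}\lambda(f)^t$. A hybrid argument over $i$ shows that $s_V(\mathbf e_t)$ is within $m\,q^{(D(m,d-1)-c_dt)/2}$ of uniform. This is $o(1)$ for some $t=O_d(m^{d-1})$. ∎

### 4.2 Linear degree over a fixed field

Here we use the contrapositive of Theorem 3.3. Recall that $D\le n^{1-\gamma}$ for a constant $\gamma>0$. Work in $m+1$ variables, with block length $n'=qn$, and set
$$V'=\{z^{q-1}f(y):f\in V\},\qquad a=10\lceil16/\gamma\rceil,\qquad d'=d+(2a+1)(q-1).$$
The space $V'$ satisfies the conditions of Theorem 3.3 in degree $d'$. Lemma 2.3 gives $D':=D(m+1,d')\le qD(m,d')=O(D)$. Let $t=\lceil C_1D/m\rceil$ for a large constant $C_1$. Then $qt/n'\le n^{-\gamma}\le(n')^{-\gamma/2}$, so $a$ is admissible.

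We first show that $t$ errors cannot be decoded. Consider a tuple of $t$ points whose error has a prescribed residue modulo $q$. It uses the support of that residue and at most $t/2$ further points. Each residue therefore has probability at most
$$(6n'/t)^{t/2}\big(3t/(2n')\big)^t\le(14t/n')^{t/2}\le n^{-\gamma t/4}.$$
There are $q^{D'}$ syndromes, so any decoder succeeds with probability at most $q^{D'}n^{-\gamma t/4}$. This is at most $1/2$ for large $C_1$.

By Theorem 3.3, $s_{V'}(\tilde{\mathbf e}_{16t})$ is within $n^{-2}$ of uniform. This is the $V$-syndrome of a Poisson error on $\mathbb F_q^m$ of mean weight $16t(1-1/q)$. Adding independent errors cannot increase the distance from uniform. So with $T=16t$, the syndrome $s_V(\tilde{\mathbf e}_T)$ is also within $n^{-2}$ of uniform.

It remains to pass to a fixed number of errors. Let $p$ be the law of $s_V(\mathbf e_T)$, and put $p'=\min\{p,\,3\sqrt T/|V|\}$. By (1), $\|p-p'\|_1\le3\sqrt Tn^{-2}=o(1)$. Let $\zeta=\max_{f\in V\setminus\{0\}}|\mathbb E_x\omega^{f(x)}|$. The nontrivial Fourier coefficients of $p$ have modulus at most $\zeta^T$. By Cauchy–Schwarz and Parseval,
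$$\Big\|p'*p-\frac{\|p'\|_1}{|V|}\Big\|_1\le\zeta^T\Big(|V|\sum_sp'(s)^2\Big)^{1/2}\le\zeta^T(3\sqrt T)^{1/2}.\tag{2}$$

Expanding $|\mathbb E\,\omega^f|^2$ and using Fact 2.2(ii) gives
$$1-\zeta^2\ge(1-\cos(2\pi/q))\,q^{-\lceil d/(q-1)\rceil}.$$
Let $l=\lfloor2d/(q-1)\rfloor\le m$. By symmetry, at least half of the reduced monomials in $l$ variables have degree at most $d$. Thus $D\ge q^l/2$, which gives both $1-\zeta=\Omega(D^{-1/2})$ and $D=2^{\Omega(m)}$. Since $T=\Theta(D/m)$, the bound (2) is $o(1)$. Hence $p*p$, the law of $s_V(\mathbf e_{2T})$, is $o(1)$-close to uniform. ∎

## 5 Correcting random errors in Reed–Muller codes

Sections 5.1–5.3 prove Theorem 3.3, and we keep its hypotheses there. Section 5.4 proves Theorem 1.4(c). Set
$$\mathcal Y=\mathbb F_q^{m-1},\qquad k=\lceil10\log n\rceil,\qquad J=k^2\le100m^4 .$$

### 5.1 Small dependent sets are rare

Call a nonempty set $B\subseteq\mathcal Y$ a *Cayley–Bacharach set* if every polynomial of degree less than $a$ that vanishes at all but one point of $B$ also vanishes at the remaining point. Let $\mathcal B$ be the family of such sets of size at most $J$. The rank estimate in the next proof is an elementary relative of the Hilbert function inequalities in [GKR93].

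**Lemma 5.1.** $\displaystyle\sum_{B\in\mathcal B}(4q^2\sqrt\mu)^{|B|}\le n^{-20}$.

*Proof.* Under (A2), Fact 2.2(iii) and $J\le m^5$ show that $\mathcal B$ is empty. So assume (A1), and write $a=10L$ with $L=\lceil8/\beta\rceil$. Let $B\in\mathcal B$. A product of $|B|-1$ affine functions separates any point of $B$ from the others, so $|B|>a$.

We claim that $\mathrm{rk}_9(B)\le|B|/L$. For $i=1,\dots,L$, let $B_i$ be a maximal subset of $B\setminus(B_1\cup\dots\cup B_{i-1})$ that is independent in degree 9. Their sizes are nonincreasing and $|B_1|=\mathrm{rk}_9(B)$, so it suffices to show that $|B_L|=|B_1|$.

Suppose not. Then $W=B\setminus(B_1\cup\dots\cup B_{L-1})$ has smaller rank than $B_1$. So for some $y\in B_1$, a polynomial of degree at most 9 vanishes on $W$ but not at $y$. Another such polynomial vanishes on $B_1\setminus\{y\}$ but not at $y$.

For each $1<i<L$, there is also a polynomial of degree at most 10 that vanishes on $B_i$ but not at $y$. This is clear if $B_i\cup\{y\}$ is independent. Otherwise, evaluation at $y$ is a linear combination of evaluations on $B_i$, with a nonzero coefficient at some $v\in B_i$. Interpolate the indicator of $v$ on $B_i$ in degree 9. The resulting polynomial is nonzero at $y$. Multiply it by an affine function that vanishes at $v$ but not at $y$.

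The product of these $L$ polynomials has degree less than $10L$ and separates $y$ from $B\setminus\{y\}$. This contradiction proves the claim.

We now count the sets $B\in\mathcal B$ of size $w$. There are at most $n^{w/L}$ choices for $B_1$. The evaluation functional of every point of $B$ lies in the span of those of $B_1$. Let $r=\lfloor\sqrt m\rfloor$, so that $D(r,9)\ge\binom r9\ge J$. By Fact 2.2(i), at most $q^r$ points have their functional in this span. So there are at most $(n^{1/L}q^r)^w$ such sets.

Since $4+r\le\beta m/8$, we have $4q^2\sqrt\mu\cdot n^{1/L}q^r\le n^{-\beta/4}\le1/2$. The sum in the lemma is therefore at most $\sum_{w>a}n^{-\beta w/4}\le n^{-\beta a/4}\le n^{-20}$. ∎

### 5.2 An estimator that sees only one line

**Proposition 5.2.** *Let $j\in\{1,\dots,q-1\}$, let $x\in\mathbb F_q^m$, and let $\ell$ be a line through $x$. There are real functions $F$ and $\varphi$ on errors such that $F(e)$ depends only on $s_d(e)$, $\varphi(e)$ depends only on $e|_\ell\bmod q$, and*
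$$|\varphi(j\delta_x)-\varphi(0)|\ge n^{-4},\qquad\mathbb E\,|F(\tilde{\mathbf e}_t)-\varphi(\tilde{\mathbf e}_t)|\le2n^{-10}.$$

*Proof.* Invertible affine maps preserve the code and the law of the error, and they act transitively on pairs $(x,\ell)$. It is therefore enough to treat one pair for each $j$.

Apply Lemma 2.4 to $\mathbf s=s_V(\tilde{\mathbf e}_{16t})$, obtaining $x=(b,z_0)$ and $f_0$. Take $\ell=\{b\}\times\mathbb F_q$ and
$$\varphi(e)=\mathbb E\,f_0\big(\mathbf s+s_V(e|_\ell)\big).$$
The first inequality holds because $n^{-2}/(qn)\ge n^{-4}$. We construct and analyze $F$ in four steps.

**Step 1: Dilating the error.** Write $e[y]\in\mathbb Z_{\ge0}^{\mathbb F_q}$ for the restriction of $e$ to $\{y\}\times\mathbb F_q$, and let $\pi_t$ be the law of $\tilde{\mathbf e}_t[y]$. For $\alpha\ne0$, let $\alpha_*u$ be the configuration obtained from $u$ by moving each error from $z$ to $\alpha z$. Define $M_\alpha:L^2(\pi_{16t})\to L^2(\pi_t)$ by
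$$(M_\alpha\phi)(u)=\mathbb E_{w\sim\pi_{15t}}\,\phi(\alpha_*u+w)\quad(\alpha\ne0),\qquad M_0\phi=\mathbb E_{\pi_{16t}}\phi .$$
These operators preserve constants and means.

On mean-zero functions they have norm at most $1/4$, as in [DKS01]. To see this, take independent $u_1,\dots,u_{16}\sim\pi_t$. The functions $(M_1\phi)(u_i)$ are the projections of $\phi(u_1+\dots+u_{16})$ onto 16 mutually orthogonal subspaces. Hence $16\|M_1\phi\|^2\le\|\phi\|^2$. The same bound holds for every $\alpha\ne0$ because $\alpha_*$ preserves $\pi_t$, and $M_0\phi=0$.

Let $f(e)=\mathbb E\,f_0(s_V(e+w))$, where $w\sim\pi_{16t}$ is placed on $\ell$. We regard $f$ as a function of independent inputs $e[b]\sim\pi_t$ and $e[y]\sim\pi_{16t}$ for $y\ne b$. Then $\|f\|\le1$, and averaging $f$ over all inputs except $e[b]$ gives $\varphi$.

For a polynomial $R$ with $\deg R\le2a$ and $R(b)=1$, put
$$f^R=\Big(\bigotimes_{y\ne b}M_{R(y)}\Big)f .$$
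Let $R_*e$ be the image of $e$ under $(y,z)\mapsto(y,R(y)z)$. Every function in $V$ vanishes at $z=0$, so $f^R(e)=\mathbb E\,f_0(s_V(R_*e)+\mathbf s_R)$ for a random shift $\mathbf s_R$ whose law does not depend on $e$. By the second hypothesis on $V$, the syndrome $s_d(e)$ determines $s_V(R_*e)$. Thus $f^R$ is a function of $s_d(e)$.

**Step 2: A signed average.** Let $\mathcal A=\{Q\in\mathrm{RM}_q[m-1,a]:Q(b)=1\}$. Given $S\subseteq\mathcal Y\setminus\{b\}$, call $y\in S$ *free* if some polynomial of degree less than $a$ vanishes on $S\setminus\{y\}$ but not at $y$. The remaining points form $\operatorname{core}(S)$. The core is the union of the minimal dependent subsets of $S$ in degree $a-1$, so it is either empty or a Cayley–Bacharach set.

We may multiply the polynomial that separates a free point $y$ by an affine function vanishing at $b$ but not at $y$. Adding multiples of this product to $Q\in\mathcal A$ changes $Q|_S$ only at $y$, and stays inside $\mathcal A$. This proves:

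> **(∗)** For uniform $Q\in\mathcal A$, the values at the free points of $S$ are uniform, mutually independent, and independent of $Q|_{\operatorname{core}(S)}$.

Call $S$ *tame* if $|S\cap B|<|B|/2$ for all $B\in\mathcal B$. Subsets of tame sets are tame. For $\theta\in\mathbb F_q^{\mathcal Y\setminus\{b\}}$, let $\chi_\theta(Q)=\omega^{\sum_y\theta_yQ(y)}$. Let $\Theta$ be the set of $\theta$ whose support is tame and has size at most $k$. Then $|\Theta|\le n^k$.

The functions $\chi_\theta$ with $\theta\in\Theta$ are orthonormal on $\mathcal A$. Indeed, for distinct $\theta,\theta'\in\Theta$, the support of $\theta-\theta'$ has size at most $2k\le J$ and is covered by two tame sets. It thus contains no member of $\mathcal B$. Its core is empty, and (∗) gives $\mathbb E\chi_{\theta-\theta'}=0$.

For a scalar- or vector-valued function $\Psi$ on $\mathcal A$, define
$$\Lambda(\Psi)=\mathbb E_{Q\in\mathcal A}\Big[\Psi(Q)\sum_{\theta\in\Theta}\overline{\chi_\theta(Q)}\Big].$$
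The weights are real because $\Theta=-\Theta$. We have
$$\Lambda(\chi_\theta)=1\ \ (\theta\in\Theta),\qquad|\Lambda(\chi_\theta)|\le1\ \ (\text{all }\theta),\qquad\|\Lambda(\Psi)\|\le n^{k/2}\max_Q\|\Psi(Q)\|.\tag{3}$$
The first and third statements follow from orthonormality and Cauchy–Schwarz. For the second, two characters restricted to an affine space are either orthogonal or proportional, so at most one member of $\Theta$ contributes.

Our estimator is
$$F=\Lambda\big(Q\mapsto\mathbb E_{Q'\in\mathcal A}\,f^{QQ'}\big).$$
By Step 1, it is a function of $s_d(e)$.

**Step 3: The components of $F$.** Take the Efron–Stein decomposition $f=\sum_{S\subseteq\mathcal Y\setminus\{b\}}f_S$ in the inputs other than $e[b]$. Thus $f_S$ depends only on $e[b]$ and the inputs indexed by $S$, and it has mean zero in each of the latter. The components are orthogonal. Decompose $F$ in the same way under the law of $\tilde{\mathbf e}_t$.

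The operators $M_\alpha$ respect these decompositions. Therefore $F_S=\Lambda(Q\mapsto\Psi_S(Q|_S))$, where for $\alpha\in\mathbb F_q^S$,
$$\Psi_S(\alpha)=\mathbb E_{Q'}\Big(\bigotimes_{y\in S}M_{\alpha_yQ'(y)}\Big)f_S,\qquad\|\Psi_S(\alpha)\|\le4^{-|S|}\|f_S\|.$$
In particular $F_\varnothing=\varphi$. For nonempty $S$ we claim:

1. $F_S=0$ if $S$ is tame and $|S|\le k$;
2. $\|F_S\|\le n^{k/2}4^{-|S|}\|f_S\|$;
3. $\|F_S\|\le2^{-|S|}q^{|\operatorname{core}(S)|}\|f_S\|$.

For the first claim, expand $\Psi_S$ in the characters of $\mathbb F_q^S$. All of them belong to $\Theta$, so (3) gives $F_S=\Psi_S(0)=0$. The second claim is immediate from (3).

For the third, note that on mean-zero functions
$$\mathbb E_{\alpha'\in\mathbb F_q}M_{\alpha\alpha'}=\mathbf 1\{\alpha\ne0\}\;\mathbb E_{\alpha'\in\mathbb F_q}M_{\alpha'} .$$
Applying (∗) to $Q'$, we obtain
$$\Psi_S(\alpha)=\Big(\prod_{y\text{ free}}\mathbf 1\{\alpha_y\ne0\}\Big)\Psi_S(\alpha^\circ),$$
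where $\alpha^\circ$ agrees with $\alpha$ on the core and equals 1 elsewhere. The absolute values of the Fourier coefficients of each indicator sum to $2(1-1/q)<2$. The last factor has at most $q^{|\operatorname{core}(S)|}$ nonzero Fourier coefficients, each of norm at most $4^{-|S|}\|f_S\|$. The claim now follows from $|\Lambda(\chi_\theta)|\le1$.

**Step 4: The $L^1$ error.** Let $g=\operatorname{sign}(F-\varphi)$. We use a bound familiar from the theory of sharp thresholds [Fri99]: for every $W\subseteq\mathcal Y\setminus\{b\}$,
$$\sum_{S\supseteq W}\|g_S\|^2\le(4\mu)^{|W|}.\tag{4}$$
To prove it, let $E_y$ average over $e[y]$, and let $Z_y$ substitute $e[y]=0$. The left side equals $\|\prod_{y\in W}(I-E_y)g\|^2$. Since $I-E_y=(I-E_y)(I-Z_y)$, this is at most $\|\prod_{y\in W}(I-Z_y)g\|^2$. The last function is bounded by $2^{|W|}$. It vanishes unless $e[y]\ne0$ for all $y\in W$, an event of probability at most $\mu^{|W|}$. This proves (4).

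Let $\sigma_S$ be the smallest factor for which Step 3 gives $\|F_S\|\le\sigma_S\|f_S\|$. By Cauchy–Schwarz and $\|f\|\le1$,
$$\big(\mathbb E|F-\varphi|\big)^2=\Big(\sum_{S\ne\varnothing}\langle g_S,F_S\rangle\Big)^2\le\sum_{S\ne\varnothing}\sigma_S^2\|g_S\|^2 .$$
We split this sum into four classes, recalling that $\sum_S\|g_S\|^2\le1$.

- If $|S|>J$, then $\sigma_S^2\le n^k16^{-k^2}\le n^{-20}$.
- If $k<|S|\le J$ and the core is empty, then $\sigma_S^2\le4^{-k}\le n^{-20}$.
- If $|S|\le J$ and the core $B$ is nonempty, then $B\in\mathcal B$ and $\sigma_S^2\le q^{2|B|}$. By (4), these sets contribute at most $\sum_{B\in\mathcal B}(4q^2\mu)^{|B|}$.
- If $|S|\le k$ and the core is empty, then $\sigma_S\le1$. Moreover, $\sigma_S=0$ unless $S$ contains at least half of some $B\in\mathcal B$. By (4), these sets contribute at most $\sum_{B\in\mathcal B}2^{|B|}(4\mu)^{|B|/2}$.

By Lemma 5.1, each class contributes at most $n^{-20}$. Hence $\mathbb E|F-\varphi|\le2n^{-10}$. ∎

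### 5.3 Recovering the whole error

*Proof of Theorem 3.3.* Call an error $e$ *good* if, for every triple $(j,x,\ell)$ in Proposition 5.2 and every $0\le i\le e(x)$, the associated functions satisfy
$$|F(e-i\delta_x)-\varphi(e-i\delta_x)|<n^{-4}/2 .$$
For one triple and $i=0$, Markov's inequality bounds the probability that $\tilde{\mathbf e}_t$ violates this by $4n^{-6}$. For general $i$ we use
$$\Pr[\tilde{\mathbf e}_t=e+i\delta_x]\le(t/n)^i\Pr[\tilde{\mathbf e}_t=e],$$
so summing over $i$ at most doubles the bound. There are at most $n^2$ triples. By (1), $\mathbf e_t$ is good except with probability $24\sqrt t\,n^{-4}\le1/n$.

It remains to show that two good errors $e,e'$ of weight $t$ with the same syndrome agree modulo $q$. Suppose that they disagree at $x$, say with $e(x)>e'(x)=i$, and let $j=(e(x)-i)\bmod q$. At least $q^{m-1}>2t$ lines pass through $x$. So some line $\ell$ through $x$ contains no other point of either support.

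On $\ell$, the errors $e-i\delta_x$ and $e'-i\delta_x$ reduce to $j\delta_x$ and $0$ modulo $q$. They have the same syndrome, and hence the same value of $F$. Goodness gives $|\varphi(j\delta_x)-\varphi(0)|<n^{-4}$, contradicting Proposition 5.2. ∎

### 5.4 Small degree

*Proof of Theorem 1.4(c).* By monotonicity, we may take $t=\lfloor D(r,d)/(4r)\rfloor$. Put
$$N=q^r,\qquad\eta=N^{-4},\qquad w_0=18\log N .$$
Then $n\ge N^{60}$ and $t\le N$. Since $d\ge3$, we have $t=\Omega(r^2)$, and so $t>2w_0$ if $c_0$ is small enough. We identify a matrix with the error formed by its columns.

**The large spectrum of a weak estimator.** Let $V=\{v\in\mathrm{RM}_q[r,d]:v(0)=0\}$. The $V$-syndrome of $2t-1$ random points of $\mathbb F_q^r$ takes at most $N^{2t}\le|V|/2$ values. It is therefore at distance at least $1/2$ from uniform. Take $f_0$ from Lemma 2.4 with $j=1$, and define $f(Y)=f_0(s_V(Y))$ for $Y\in\mathbb F_q^{r\times2t}$.

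Consider the expectation of $f$ given the first column. Its value at some point differs from its value at $0$ by at least $1/(2qN)$. So it has a Fourier coefficient of modulus at least $1/(4qN^2)\ge N^{-3}$, at some nonzero $\xi\in\mathbb F_q^r$. Write
$$\hat f(\Xi)=\mathbb E_Y\,f(Y)\,\omega^{-\operatorname{tr}(\Xi^\top Y)},\qquad\kappa(c)=|\hat f(\xi c^\top)|\quad(c\in\mathbb F_q^{2t}).$$
Then $\kappa$ is invariant under coordinate permutations, and $\kappa(1,0,\dots,0)\ge N^{-3}$.

Let $\mathcal L=\{\Xi:|\hat f(\Xi)|\ge N^{-9}\}$. By Parseval, $|\mathcal L|\le N^{18}=2^{w_0}$, and $\mathcal L$ is closed under column permutations. A matrix with column multiplicities $n_1\ge n_2\ge\cdots$ has
$$\prod_{i\ge2}\binom{n_1+\dots+n_i}{n_i}\ge2^{2t-n_1}$$
distinct rearrangements. Hence all but at most $w_0$ columns of any $\Xi\in\mathcal L$ are equal.

**Linear images preserve the large spectrum.** For $X\in\mathbb F_q^{m\times2t}$, define $f_X(A)=f(AX)$ on matrices $A\in\mathbb F_q^{r\times m}$. This operation sends the character indexed by $\Xi$ to the character indexed by $\Xi X^\top$.

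Let $g$ be $f$ with its Fourier terms in $\mathcal L$ removed. Then $g$ is real, $\|g\|_\infty\le2N^9$, and $\sum_\Xi|\hat g(\Xi)|^4\le N^{-18}$. The standard fourth-moment identity gives
$$\sum_B|\widehat{g_X}(B)|^4=\mathbb E_{A_1,A_2,A_3}\,g(A_1X)\,g(A_2X)\,g(A_3X)\,g((A_1+A_2-A_3)X).$$
The $3r$ rows of $A_1,A_2,A_3$ are linearly independent except with probability $N^3/n$. When they are, and $X$ is uniform, the three matrices $A_iX$ are independent and uniform. The expectation of the display over $X$ is therefore at most $N^{-18}+16N^{39}/n\le2N^{-18}$.

Call $X$ *faithful* if:

- every Fourier coefficient of $g_X$ has modulus at most $\eta$;
- the map $\Xi\mapsto\Xi X^\top$ is injective on $\mathcal L$;
- $X$ is injective on the row space of each $\Xi\in\mathcal L$.

By Markov's inequality and union bounds, a uniform $X$ is faithful except with probability $2N^{-2}+N^{36}/n+N^{19}/n\le3N^{-2}$.

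**Two errors with the same syndrome.** Let $U\in\mathbb F_q^{m\times t}$ be uniform. Let $U'$ be an independent sample from the conditional law of $U$ given $s_d(U)$. Our decoder outputs $U'$.

For the analysis, append an independent uniform $W\in\mathbb F_q^{m\times t}$, and set $X=(U\mid W)$ and $X'=(U'\mid W)$. Both matrices are uniform. Also $f_X=f_{X'}$, since $v(Ax)$ has degree at most $d$ for every $v\in V$.

Assume that $X$ and $X'$ are faithful. Assume also that any $\Xi,\Xi'\in\mathcal L$ with $\Xi X^\top=\Xi'X'^\top$ agree in their last $t$ columns. Because $W$ is independent of $(U,U')$, this second assumption fails with probability at most $N^{36}/n$. We obtain the following transfer property.

> If $\kappa(c')>2\eta$, then there is $c$ such that $\xi c^\top\in\mathcal L$, $Xc=X'c'$, and $\kappa(c)\ge\kappa(c')-2\eta$. Moreover, $c$ and $c'$ agree in their last $t$ coordinates.

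To prove it, let $B=\xi(X'c')^\top$. Faithfulness of $X'$ gives $|\widehat{f_{X'}}(B)|\ge\kappa(c')-\eta>\eta$. Since $f_X=f_{X'}$, faithfulness of $X$ yields $\Xi\in\mathcal L$ with $\Xi X^\top=B$ and $|\hat f(\Xi)|\ge\kappa(c')-2\eta$. For every $\lambda\perp\xi$ we have $X\Xi^\top\lambda=0$, and hence $\Xi^\top\lambda=0$. So $\Xi=\xi c^\top$ for some $c$, and this $c$ has all the stated properties.

**An extremal coefficient.** Let $w$ be the largest integer in $[1,w_0]$ for which some $c'$ of Hamming weight $w$ satisfies
$$\kappa(c')\ge N^{-3}-2\eta w .$$
The value $w=1$ qualifies, and the right side always exceeds $2\eta$. Fix $i\le t$. Permute $c'$ so that its only nonzero entry among the first $t$ coordinates is at position $i$, and transfer it to $c$.

The vector $c$ has at least $t-w_0>w_0$ zero entries. The most common column of $\xi c^\top$ is therefore zero, so $c$ has weight at most $w_0$. Since $\kappa(c)\ge N^{-3}-2\eta(w+1)$, the maximality of $w$ shows that $c$ has weight at most $w$.

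Exactly $w-1$ nonzero entries of $c$ lie in the last $t$ coordinates, so at most one lies in the first $t$. The equation $Xc=X'c'$ now says that column $u_i'$ of $U'$ is a scalar multiple of some column $u_l$ of $U$. This holds for every $i$.

Finally, the joint law of $(U,U')$ is unchanged when the same vector is added to all their columns. For fixed $u\ne u'$, at most $q$ vectors $v$ satisfy $u'+v\in\mathbb F_q\cdot(u+v)$. So except with probability $t^2q/n$, every relation $u_i'\in\mathbb F_q\cdot u_l$ is an equality $u_i'=u_l$. The columns of $U'$ are distinct except with probability $t^2/n$.

When all these events hold, $U'$ is a column permutation of $U$, and the decoder succeeds. The total failure probability is at most
$$6N^{-2}+N^{36}/n+(q+1)t^2/n\le N^{-1}=q^{-r}.\qquad∎$$
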